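# SHADOW PRICES AND POINTWISE ADJOINT INCLUSIONS FOR CONTROL PROBLEMS WITH A NONSMOOTH PRINCIPAL PART

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study optimal control problems in which a nondifferentiable Lipschitz function occurs in the principal part of the state equation. It is either the diffusion coefficient of a possibly degenerate stochastic equation or the flux of a strongly monotone elliptic system. We suppose that the difference quotients of the coefficients of the equation, taken along the optimal solution, converge almost everywhere for one sequence of step lengths. Every directionally differentiable coefficient has this property.

We prove that the adjoint equation then holds with a pointwise subgradient in place of the missing derivative, and that the same adjoint variable furnishes a generalized gradient of the value function. The cost is subject only to Lipschitz conditions. Controls that enter the diffusion, and those of the elliptic system, range over convex sets. Two examples show that these necessary conditions are false for arbitrary Lipschitz coefficients, even when written with Clarke's generalized gradient.

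AMS Subject Classification: 49K45, 49K20, 49J52

Key Words: stochastic maximum principle, quasilinear equations, sensitivity, generalized gradients

## Introduction

Aubin and Clarke [1] showed that a control problem with a Lipschitz cost and linear or convex dynamics has multipliers with two properties: they satisfy a pointwise adjoint inclusion, and they measure the marginal value of the constraints. Their proof makes no use of compactness of the state equation. The purpose of this article is to determine whether such multipliers survive when the equation is itself nonlinear and nondifferentiable, and no compactness is available.

The obstacle is easy to describe. If the coefficients are smoothed, the adjoint equation contains a product $A_\varepsilon^*q_\varepsilon$, in which the derivative $A_\varepsilon$ of the smoothed coefficient converges only weakly. For an ordinary differential equation the second factor converges uniformly, and one may pass to the limit. For a diffusion coefficient, the second factor is the martingale integrand of the adjoint process. For a flux, it is the gradient of the adjoint state. In both cases the estimates give only weak convergence.

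Earlier work avoids this product in various ways. The convex stochastic problem was treated by Bismut [4]; for the smooth problem see Peng [15] and the book [18]. Mezerdi [14] allows a Lipschitz drift with a smooth diffusion coefficient. Rougher coefficients are admitted in [3] and [13], where the noise is nondegenerate. Degenerate Lipschitz diffusions are considered in [2], with an adjoint process built from distributional derivatives of the flow on an enlarged space. For quasilinear equations, Casas and Fernández [5] treat coefficients which are nondifferentiable at the origin. Clason, Nhu and Rösch [8] treat a flux which is nonsmooth in the state and differentiable in its gradient.

We obtain a pointwise inclusion whenever the coefficients have a *tangent* along the solution, in the sense defined below. This covers all semialgebraic and all piecewise smooth Lipschitz coefficients. We assume neither nondegeneracy of the noise nor that the solution avoids the points of nondifferentiability. We know of no earlier result of this generality, even for piecewise linear coefficients. We also show that the tangent hypothesis cannot simply be omitted.

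The stochastic maximum principle is stated in §1, tested on an example in §2, and proved in §3. The proof has two parts. The first follows the method of [1], combining the value function, a minimax theorem and a Green formula. It yields a convex set of candidate multipliers which contains one suited to each test direction. The second part (§§4 and 5) selects from this set a single multiplier satisfying the adjoint inclusion. In §§6 and 7 the abstract theorem of [1] is extended to nonsmooth equations, and §8 applies it to elliptic systems.

The selection argument is indebted to Harder and Wachsmuth [10]. They obtained pointwise multipliers for complementarity constraints as strongly exposed points of a minimal convex set, under a pointwise bound on the multipliers. We use a dual form of their construction which applies to any lower semicontinuous function and requires only a bound in norm. This matters here, since the multipliers have no evident pointwise bound. The usual limiting normal cone in $L^2$ would not serve, because it convexifies pointwise constraints [12].

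We close the introduction with the definitions. For a locally Lipschitz function $f$ on a Banach space, $f^\circ(x;v)$ and $\partial f(x)$ denote Clarke's directional derivative and generalized gradient [6], so that
$$f^\circ(x;v)=\max\{\langle\zeta,v\rangle:\zeta\in\partial f(x)\}.$$
On $R^m$, a *proximal subgradient* of $f$ at $x$ is a vector $\zeta$ such that, for some $c$,
$$f(y)\ge f(x)+\langle\zeta,y-x\rangle-c|y-x|^2\quad\text{for } y \text{ near } x.$$
The limits of proximal subgradients at points tending to $x$ form the *limiting subdifferential* $\partial_Lf(x)$. It is a closed subset of $\partial f(x)$.

**Definition.** Let $(S,\mu)$ be a finite measure space and let $\bar z:S\to R^m$ be measurable. Let $\varphi:S\times R^m\to R^n$ be measurable in $s$ and Lipschitz in $z$, with constant $\kappa$. We say that $\varphi$ *has a tangent along* $\bar z$ if there is a sequence $\lambda_j\downarrow0$ such that, for almost every $s$, the quotients
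$$\Delta_j(s,y)=\frac{\varphi(s,\bar z(s)+\lambda_jy)-\varphi(s,\bar z(s))}{\lambda_j}$$
converge for all $y$. The limit is denoted $\varphi_0(s,y)$.

The function $\varphi_0(s,\cdot)$ has Lipschitz constant $\kappa$, but need not be homogeneous. The convergence is locally uniform in $y$. By dominated convergence, $\Delta_j(w)\to\varphi_0(w)$ in $L^2$ for each $w$ in $L^2$, where $\varphi_0(w)$ means $s\mapsto\varphi_0(s,w(s))$.

We shall use the following case of the minimax theorem [9].

**Minimax theorem.** Let $\mathcal C$ be a compact convex subset of a Hausdorff locally convex space, and let $\mathcal V$ be a convex set. Let $\Lambda:\mathcal C\times\mathcal V\to R$ be affine in each variable and continuous in the first. If $\max_{c}\Lambda(c,v)\ge0$ for every $v$, then there is one $c$ such that $\Lambda(c,v)\ge0$ for every $v$.

## 1. A stochastic optimal control problem

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$, with augmented filtration $(\mathcal F_t)$. We are given a Borel set $U\subset R^m$ and a compact convex set $K\subset R^k$, either of which may be a single point. A control is a progressively measurable process $(u,v)$ with values in $U\times K$. Writing $z=(x,v)$, we minimize
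$$\mathbb E\Big[\int_0^Tg(t,z(t),u(t))\,dt+\ell(x(T))\Big]\tag{1.1}$$
subject to
$$dx=b(t,z,u)\,dt+\sigma(t,z)\,dW,\qquad x(0)=x_0\in R^n.\tag{1.2}$$

The data may be random. The functions $b,\sigma,g$ are jointly measurable for the progressive and Borel σ-fields, and $\ell$ is jointly measurable for $\mathcal F_T$ and the Borel σ-field. We assume that $(b,\sigma)$, $g$ and $\ell$ are Lipschitz in $z$ with a fixed constant $\kappa$, and are uniformly bounded at $z=0$. The abbreviation "a.e." refers to the measure $dt\otimes dP$ on the completed progressive σ-field.

**Definition.** The value $V(t,x)$ is the essential infimum, over all controls, of the conditional expectation given $\mathcal F_t$ of the cost incurred on $[t,T]$ when the state at time $t$ is $x$.

By Gronwall's inequality $V(t,\cdot)$ has a Lipschitz version, with a constant independent of $t$ and $\omega$. We use this version, and note that $V(T,\cdot)=\ell$.

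**Theorem 1.** *Let $(\bar u,\bar v)$ be an optimal control, with state $\bar x$, and set $\bar z=(\bar x,\bar v)$. Suppose that*
$$\varphi(t,z)=\big(b(t,z,\bar u(t)),\ \sigma(t,z)\big)$$
*has a tangent along $\bar z$. Then there exist square integrable, progressively measurable processes $p$, $q$, $\zeta=(\zeta_1,\zeta_2)$ and $\psi=(\psi_1,\psi_2)$, with $p$ continuous, such that:*
$$-dp=(\zeta_1+\psi_1)\,dt-q\,dW;\tag{1.3}$$
$$\zeta(t)\in\partial_L\big[\langle p(t),b(t,\cdot,\bar u(t))\rangle+\langle q(t),\sigma(t,\cdot)\rangle\big](\bar z(t))\quad\text{a.e.};\tag{1.4}$$
$$\psi(t)\in\partial_zg(t,\bar z(t),\bar u(t))\quad\text{a.e.};\tag{1.5}$$
$$\bar u(t)\ \text{minimizes}\ \langle p(t),b(t,\bar z(t),u)\rangle+g(t,\bar z(t),u)\ \text{over}\ u\in U\quad\text{a.e.};\tag{1.6}$$
$$\langle\zeta_2(t)+\psi_2(t),v-\bar v(t)\rangle\ge0\ \text{ for all } v\in K\quad\text{a.e.};\tag{1.7}$$
$$p(t)\in\partial_xV(t,\bar x(t))\ \text{ almost surely, for each } t\in[0,T].\tag{1.8}$$
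*In particular, $p(T)\in\partial\ell(\bar x(T))$.*

**1.9 Remarks.** (a) The subscripts 1 and 2 refer to $x$ and $v$. Our $p$ is a marginal cost, so its sign is opposite to that in [1], and (1.6) is a minimum condition.

(b) The hypothesis holds if $b$ and $\sigma$ have one-sided directional derivatives in $z$. This is the case for Lipschitz functions which are semialgebraic, piecewise $C^1$, or differences of convex functions, and for their compositions.

(c) Directional derivatives are not required. Suppose that $b=b_0(x)+b_1(t,u)$ and $\sigma=\sigma(x)$, where $b_0$ and $\sigma$ are any nonrandom Lipschitz functions, and that $\sigma\sigma^*$ is invertible outside a countable set. Off that set, Krylov's estimate [11] shows that $\bar x$ spends no time in a given Lebesgue null set, so Rademacher's theorem applies. On the countable set, Ascoli's theorem and a diagonal argument supply the sequence $\lambda_j$.

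(d) By [6, Theorem 2.6.6] and measurable selection, (1.4) implies $\zeta=A^*(p,q)$, where $A(t)$ lies in the generalized Jacobian of $\varphi(t,\cdot)$ at $\bar z(t)$. Thus (1.3) is the classical linear adjoint equation, on the original probability space, with $A$ in place of the derivative.

(e) Relation (1.8) extends to every instant the shadow price relation of [1]. Its deterministic counterpart, for almost every instant, is due to Clarke and Vinter [7].

(f) The control $v$, which enters the diffusion, is subject only to the first-order condition (1.7). We do not obtain the second-order term of [15].

## 2. An example

We show that Theorem 1 is false without the tangent hypothesis, even if $\partial_L$ is replaced by $\partial$.

For $k\ge0$ let $\tau_k(t)$ be the distance from $t$ to $2^{-k}\mathbb Z$. Put $h(t,2^{-k})=2\tau_k(t)$, and let $h(t,\cdot)$ be affine between consecutive points $2^{-k}$. Put $h(t,\theta)=0$ for $\theta\le0$ and $h(t,\theta)=h(t,1)$ for $\theta\ge1$. Since $0\le\tau_k-\tau_{k+1}\le2^{-k-1}$, the function $h$ has Lipschitz constant 2 in each variable.

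**Lemma 2.1.** *If $0\le\theta\le1$ and $c(\cdot)$ has Lipschitz constant 1, then*
$$\int_1^2|c(t)+h(t,\theta)|\,dt\ge\theta/64.$$

*Proof.* We may suppose $2^{-k-1}\le\theta\le2^{-k}$. Put $r=2^{-k-2}$. There are $2^k$ intervals of the form $[i2^{-k},i2^{-k}+r]$ in $[1,2]$, and on each of them both $\tau_k$ and $\tau_{k+1}$ have slope 1. Hence $c+h(\cdot,\theta)$ has slope at least 1 there, and each interval contributes at least $r^2/4$. The total is at least $2^{-k}/64$. Q.E.D.

Take $T=2$, $d=1$, $x(0)=0$, and consider the system
$$dx_1=u_1\,dt,\qquad dx_2=(1-t)^+u_2\,dt,\qquad dx_3=\big(x_1+h(t,x_2)\big)\,dW,$$
$$|u_1|\le1,\qquad 0\le u_2\le1.$$
We minimize $\mathbb E\,[\,100\,|x_3(2)|-x_2(2)\,]$. The data are jointly Lipschitz in $(t,x)$, the cost is convex, and no control enters the diffusion.

For any control, $x_2$ is constant on $[1,2]$, with an $\mathcal F_1$-measurable value $\theta\in[0,\frac12]$. By the lemma and Schwarz's inequality, the quadratic variation of $x_3$ over $[1,2]$ is at least $(\theta/64)^2$. Let $\tau\le2$ be the first time at which this amount has accumulated. Given $\mathcal F_1$, the increment $x_3(\tau)-x_3(1)$ is centered Gaussian with standard deviation $\theta/64$. Therefore
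$$\mathbb E|x_3(2)|\ge\mathbb E|x_3(\tau)|\ge\sqrt{2/\pi}\;\mathbb E\theta/64\ge\mathbb E\theta/100.$$
The cost is thus nonnegative, and $\bar u=0$, $\bar x=0$ is optimal.

Suppose that (1.3)–(1.6) held with $\partial$ in place of $\partial_L$, together with $p(2)\in\partial\ell(0)$. In coordinates, the drift of $-p$ would be $(q_3,\beta q_3,0)$ with $|\beta|\le2$. Since $\bar u_1$ is interior, (1.6) gives $p_1\equiv0$, and so its drift $-q_3$ vanishes. Then $p_2$ is a martingale with terminal value $-1$, that is, $p_2\equiv-1$. But (1.6) requires $p_2\ge0$ for $t<1$, a contradiction.

The argument is unaffected if the filtration is enlarged and a further martingale is added to (1.3). Nor does it help to multiply the cost by a constant $\lambda_0\ge0$: the same reasoning gives $\lambda_0=0$, and then $p\equiv0$.

## 3. Proof of Theorem 1

We use Theorem 3 of §5, whose proof is independent of this section. Norms and pairings of processes are those of $L^2(dt\otimes dP)$. We write $\varphi_0=(b_0,\sigma_0)$ for the tangent.

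**STEP 1.** If $\xi\in L^2(\mathcal F_t)$, the least expected cost on $[t,T]$ starting from $\xi$ is $\mathbb EV(t,\xi)$. For simple $\xi$ this follows from the definition of $V$, because controls may be pasted together on sets in $\mathcal F_t$. It follows in general from the Lipschitz dependence on $\xi$. Consequently any controlled trajectory $y$ on $[s,t]$ satisfies
$$\mathbb EV(s,y(s))\le\mathbb E\Big[\int_s^tg\,dr+V(t,y(t))\Big].$$

Now let $y$ start from $y(0-)=x_0$ and obey the equation in (1.2), except for adapted square integrable jumps at fixed times $0\le t_1<\dots<t_N<T$. Let $J$ be its cost and $\bar J$ the optimal cost. Adding the preceding inequalities over the intervals between jumps gives
$$0\le J-\bar J+\sum_i\mathbb E\big[V(t_i,y(t_i-))-V(t_i,y(t_i))\big].\tag{3.1}$$

**STEP 2.** For a control $u$ and for $F=b$ or $g$, put
$$\delta_uF=F(t,\bar z,u)-F(t,\bar z,\bar u).$$
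A *variation* consists of:

- a process $\nu=c(v-\bar v)$, where $c\ge0$ and $v$ is a control with values in $K$;
- a pair $(\beta,\rho)=\sum_lc_l(\delta_{u_l}b,\delta_{u_l}g)$, where the sum is finite and $c_l\ge0$;
- finitely many jumps $\eta_i\in L^2(\mathcal F_{t_i})$ at times $t_i<T$.

The variations form a convex cone $\mathcal V$.

Fix a progressively measurable test process $w\in L^2$ with values in $R^{n+k}$. To each variation associate the process
$$\xi(t)=\int_0^t\big(b_0(w)+\beta\big)\,ds+\int_0^t\sigma_0(w)\,dW+\sum_{t_i\le t}\eta_i.$$
Because the nonlinearity is evaluated at $w$, this process is an affine function of the variation. We claim that
$$\begin{aligned}0\le{}&\mathbb E\int_0^T\big[g^\circ(t,\bar z,\bar u;(\xi,\nu))+\rho\big]\,dt+\mathbb E\,\ell^\circ(\bar x(T);\xi(T))\\&+\sum_i\mathbb EV^\circ(t_i,\bar x(t_i);-\eta_i)+C\,\|(\xi,\nu)-w\|,\end{aligned}\tag{3.2}$$
where $C$ depends only on $\kappa$ and $T$.

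Let $\lambda=\lambda_j$, with $j$ large. Divide $[0,T]$ into equal subintervals, and choose disjoint sets $I_l$ such that $I_l$ occupies the fraction $\lambda c_l$ of each subinterval. As the mesh tends to zero, $\lambda^{-1}1_{I_l}$ tends weak* to $c_l$ in $L^\infty$. By dominated convergence we may therefore fix the mesh so that
$$\sup_t\Big|\int_0^t(\lambda^{-1}1_{I_l}-c_l)\,\delta_{u_l}F\,ds\Big|\tag{3.3}$$
has $L^2(P)$ norm at most $\lambda$, for each $l$ and for $F=b,g$.

Let $u^\lambda$ equal $u_l$ on $I_l$, and $\bar u$ off the set $I=\bigcup I_l$. Let $y^\lambda=\bar x+\lambda\xi^\lambda$ be the trajectory with control $(u^\lambda,\bar v+\lambda\nu)$ and jumps $\lambda\eta_i$. With $z^\lambda=\bar z+\lambda(\xi^\lambda,\nu)$ we have
$$F(t,z^\lambda,u^\lambda)=F(t,z^\lambda,\bar u)+\sum_l1_{I_l}\delta_{u_l}F+R,\qquad|R|\le2\kappa\lambda\,|(\xi^\lambda,\nu)|\,1_I.\tag{3.4}$$

From (3.3), (3.4) and Gronwall's inequality, $\xi^\lambda(t)$ is bounded in $L^2(P)$, uniformly in $t$ and $\lambda$. The measure of $I$ is $O(\lambda)$, so the integral of $R/\lambda$ tends to zero. Subtracting the equations for $\xi^\lambda$ and $\xi$ gives, uniformly in $t$,
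$$\mathbb E|\xi^\lambda(t)-\xi(t)|^2\le C_0\,\mathbb E\int_0^t|\Delta_j(\xi^\lambda,\nu)-\varphi_0(w)|^2\,ds+o(1),$$
where $C_0$ depends only on $T$. Moreover,
$$|\Delta_j(\xi^\lambda,\nu)-\varphi_0(w)|\le\kappa|\xi^\lambda-\xi|+\kappa|(\xi,\nu)-w|+|\Delta_j(w)-\varphi_0(w)|.$$
The last term tends to zero in $L^2$ by hypothesis. A second use of Gronwall's inequality yields
$$\limsup_j\ \sup_t\|\xi^\lambda(t)-\xi(t)\|_{L^2(P)}\le C_1\|(\xi,\nu)-w\|,\tag{3.5}$$
where $C_1$ depends only on $\kappa$ and $T$.

Apply (3.1) to $y^\lambda$ and divide by $\lambda$. In the cost, use (3.3) and (3.4), and replace $\xi^\lambda$ by $\xi$ at the price given by (3.5). Fatou's lemma bounds the remaining difference quotients by the terms $g^\circ$ and $\ell^\circ$ in (3.2). The jump terms are
$$\lambda^{-1}\mathbb E\big[V(t_i,y^\lambda(t_i)-\lambda\eta_i)-V(t_i,y^\lambda(t_i))\big].$$
Along a subsequence $y^\lambda(t_i)\to\bar x(t_i)$ almost surely, and Fatou's lemma applies to these terms too. This proves (3.2).

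**STEP 3.** Let $\Psi$ be the set of progressively measurable processes satisfying (1.5). Let $\Pi_t$ be the set of $\mathcal F_t$-measurable selections of $\partial_xV(t,\bar x(t))$. These sets are convex and weakly compact in the corresponding $L^2$ spaces. By measurable selection [17], their support functions are the integrals of $g^\circ$ and $V^\circ$.

The product
$$\mathcal C=\Psi\times\prod_{0\le t\le T}\Pi_t\times\{\zeta:\|\zeta\|\le C\}$$
is compact for the product of the weak topologies. On $\mathcal C\times\mathcal V$ define
$$\Lambda=\langle\psi,(\xi,\nu)\rangle+\mathbb E\!\int_0^T\!\rho\,dt+\mathbb E\langle\pi_T,\xi(T)\rangle-\sum_i\mathbb E\langle\pi_{t_i},\eta_i\rangle+\langle\zeta,(\xi,\nu)-w\rangle.$$
Inequality (3.2) says that $\max_{\mathcal C}\Lambda\ge0$ for each variation. The minimax theorem gives one point $(\psi,(\pi_t),\zeta)$ at which $\Lambda\ge0$ for all variations.

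Put
$$p(t)=\mathbb E\Big[\pi_T+\int_t^T(\zeta_1+\psi_1)\,ds\ \Big|\ \mathcal F_t\Big].\tag{3.6}$$
The martingale representation theorem gives $q$ such that (1.3) holds. The pair $(p,q)$, and each $p(t)$, depends linearly and continuously on $(\psi,\pi_T,\zeta)$. Itô's formula for $\langle p,\xi\rangle$, which serves here as the Green formula, transforms $\Lambda\ge0$ into
$$\begin{aligned}0\le{}&\langle(p,q),\varphi_0(w)\rangle-\langle\zeta,w\rangle+\mathbb E\int_0^T(\langle p,\beta\rangle+\rho)\,dt\\&+\langle\zeta_2+\psi_2,\nu\rangle+\sum_i\mathbb E\langle p(t_i)-\pi_{t_i},\eta_i\rangle.\end{aligned}$$

The three parts of a variation range independently over cones. We conclude that, for all controls $(u,v)$ and all $t$,
$$\mathbb E\int_0^T(\langle p,\delta_ub\rangle+\delta_ug)\,dt\ge0,\qquad\langle\zeta_2+\psi_2,v-\bar v\rangle\ge0,\qquad p(t)\in\Pi_t,\tag{3.7}$$
and that
$$\langle\zeta,w\rangle\le\langle(p,q),\varphi_0(w)\rangle.\tag{3.8}$$

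**STEP 4.** Consider all triples $(\psi,\pi_T,\zeta)$ with $\psi\in\Psi$, $\pi_T\in\Pi_T$ and $\|\zeta\|\le C$ for which the process (3.6) satisfies (3.7). They form a weakly compact convex set which does not depend on $w$. The same is true of its image $M$ under the map
$$(\psi,\pi_T,\zeta)\mapsto(\zeta,(p,q)).$$

By Step 3, for every $w$ some element of $M$ satisfies (3.8). Theorem 3 then provides an element of $M$ satisfying (1.4). A triple which produces it satisfies (1.3), (1.5) and (1.8) by construction. Finally, (1.6) and (1.7) follow from the two inequalities in (3.7) by measurable selection. Q.E.D.

## 4. A result on concave minorants

In the following theorem it is essential that $\zeta$ does not depend on $\varepsilon$. This is what removes the need to take weak limits.

**Theorem 2.** *Let $Y$ be a Hilbert space, and let $H:Y\to R\cup\{+\infty\}$ be lower semicontinuous and not identically $+\infty$. Let $M\subset Y$ be nonempty, bounded, closed and convex, and suppose that*
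$$m(v):=\min_{\zeta\in M}\langle\zeta,v\rangle\le H(v)\quad\text{for all } v.$$
*Then there is $\zeta\in M$ with the following property. For every $\varepsilon>0$ there is a point $v$, with $H(v)$ finite, such that*
$$H(w)\ge H(v)+\langle\zeta,w-v\rangle-\varepsilon\|w-v\|\quad\text{for all } w \text{ near } v.\tag{4.1}$$

*Proof.* Let $k>0$ bound the norms of the elements of $M$. If $c:Y\to R$ is concave and $c\ge m$, then for $s\ge1$
$$c(v+w)-c(v)\ge\frac{c(v+sw)-c(v)}s\ge m(w)+\frac{m(v)-c(v)}s.$$
Letting $s\to\infty$ gives $c(v+w)-c(v)\ge m(w)$. Hence $c$ has Lipschitz constant $k$, and by separation all its supergradients lie in $M$.

Order pointwise the finite concave functions $c$ with $m\le c\le H$. The supremum of a chain is concave. It is finite, because the members of the chain have a common Lipschitz constant and $H$ is finite somewhere. By Zorn's lemma there is a maximal element, which we call $c$.

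A continuous concave function on a Hilbert space has a point of Fréchet differentiability [16]. Let $v_0$ be such a point for $c$, and put $\zeta=c'(v_0)\in M$.

Given $\varepsilon>0$, choose $r>0$ so that, with $\eta=\varepsilon r/2$,
$$c(v_0+w)\ge c(v_0)+\langle\zeta,w\rangle-\eta\quad\text{for }\|w\|\le r.$$
Let $a$ be a continuous affine majorant of $c$, with slope $a'$. If $a(v_0)<c(v_0)+\eta$, then $\langle a'-\zeta,w\rangle\ge-2\eta$ for $\|w\|\le r$. Thus
$$a(v_0)<c(v_0)+\eta\quad\text{implies}\quad\|a'-\zeta\|\le\varepsilon.\tag{4.2}$$

Let $c_1$ be the infimum of the continuous affine majorants $a$ of $c$ for which $a(v_0)\ge c(v_0)+\eta$. It is finite and concave, $c_1\ge c$, and $c_1(v_0)>c(v_0)$. In particular it has Lipschitz constant $k$.

Choose $\theta\in(0,1)$ with $2k\theta<\varepsilon$. By maximality, $(1-\theta)c+\theta c_1$ does not lie below $H$. So there is a point $v_1$ at which
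$$0\le H(v_1)-c(v_1)<\theta d,\qquad d:=c_1(v_1)-c(v_1)>0.$$
Apply Ekeland's principle [16] to the nonnegative function $H-c$. It gives a point $v$, with $H(v)$ finite and $\|v-v_1\|\le\theta d/\varepsilon$, such that
$$H(w)-H(v)\ge c(w)-c(v)-\varepsilon\|w-v\|\quad\text{for all } w.\tag{4.3}$$

We have $c_1(v)-c(v)\ge d-2k\theta d/\varepsilon>0$, so that $c(w)<c_1(w)$ for $w$ near $v$. For such $w$, let $a$ be a continuous affine majorant of $c$ with $a(w)=c(w)$. It cannot be one of those which define $c_1$. Hence (4.2) applies to it, and
$$c(w)-c(v)\ge a(w)-a(v)\ge\langle\zeta,w-v\rangle-\varepsilon\|w-v\|.$$
Together with (4.3), this gives (4.1) with $2\varepsilon$ in place of $\varepsilon$. Q.E.D.

## 5. Pointwise multipliers in $L^2$

Let $(S,\mu)$, $\varphi$ and $\bar z$ be as in the definition of a tangent. We write $L^2_m$ for $L^2(S;R^m)$. The next result exchanges two quantifiers, as a minimax theorem does, although $\varphi_0$ is not assumed to have any convexity.

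**Theorem 3.** *Suppose that $\varphi$ has a tangent $\varphi_0$ along $\bar z$. Let $M\subset L^2_m\times L^2_n$ be bounded, closed and convex. Suppose that for every $w\in L^2_m$ there is $(\zeta,p)\in M$ such that*
$$\langle\zeta,w\rangle\le\langle p,\varphi_0(w)\rangle.\tag{5.1}$$
*Then there is $(\zeta,p)\in M$ such that*
$$\zeta(s)\in\partial_L\langle p(s),\varphi(s,\cdot)\rangle(\bar z(s))\quad\mu\text{-a.e.}\tag{5.2}$$

*Proof.* Let $H$ equal $0$ on the closed set $\{(w,\varphi_0(w)):w\in L^2_m\}$ and $+\infty$ elsewhere. By (5.1), Theorem 2 applies to $H$ and the set $\{(\zeta,-p):(\zeta,p)\in M\}$. Let $(\zeta,-p)$ be the element it provides, and put
$$F(s,y)=\langle p(s),\varphi_0(s,y)\rangle-\langle\zeta(s),y\rangle.$$
For every $\varepsilon>0$ there is then $w_\varepsilon\in L^2_m$ such that, for all $w$ near $w_\varepsilon$,
$$\int_S\big[F(s,w(s))-F(s,w_\varepsilon(s))\big]\,d\mu\ge-\varepsilon(1+\kappa)\|w-w_\varepsilon\|.\tag{5.3}$$

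Define
$$D(s)=\inf_{y\in R^m,\ r>0}\ \frac1r\Big[F(s,y)-\min_{|y'-y|\le r}F(s,y')\Big].$$
The infimum may be taken over rational $y$ and $r$, so $D$ is measurable. Also $0\le D\le\kappa|p|+|\zeta|$.

Fix $\varepsilon$ and a small $r>0$. For each $s$ there is a rational vector $e$ with $|e|\le1$ such that
$$F(s,w_\varepsilon(s)+re)\le F(s,w_\varepsilon(s))-rD(s)/2.$$
Taking the first such vector in a fixed enumeration gives a measurable function $e(s)$. Substituting $w=w_\varepsilon+re$ in (5.3), we obtain
$$\int_SD\,d\mu\le2\varepsilon(1+\kappa)\,\mu(S)^{1/2}.$$
Since $D$ does not depend on $\varepsilon$, it vanishes almost everywhere.

Fix $s$ at which $D(s)=0$ and the quotients $\Delta_j$ converge, and suppress it from the notation. Given $\delta>0$, choose $y$ and $r$ so that
$$F(y)-\min_{|y'-y|\le r}F(y')<\delta r.$$
The functions $F_j=\langle p,\Delta_j(\cdot)\rangle-\langle\zeta,\cdot\rangle$ converge to $F$ uniformly on this ball, so they satisfy the same inequality for large $j$. It follows that
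$$y'\mapsto F_j(y')+\delta|y'-y|^2/r$$
attains its minimum over the ball at an interior point $y_j$.

Consequently $\zeta-2\delta(y_j-y)/r$ is a proximal subgradient of $\langle p,\varphi(\cdot)\rangle$ at $\bar z+\lambda_jy_j$. These points tend to $\bar z$, and the subgradients lie within $2\delta$ of $\zeta$. Since $\delta$ is arbitrary, (5.2) follows. Q.E.D.

## 6. An abstract problem

Let $X$ and $Y$ be Banach spaces, $Z$ a convex subset of $Y$, and $f:X\to R$ a locally Lipschitz function. Let $A:X\to Y$, $B:X\to L^2_m$ and $G:L^2_n\to Y$ be continuous linear operators. Let $\varphi$ be as in §5, with $\varphi(\cdot,0)\in L^2_n$. We minimize $f(x)$ subject to the case $y=0$ of the constraint
$$Ax+G\varphi(Bx)\in Z+y.\tag{6.1}$$
None of the operators is assumed to be compact.

Let $\bar x$ be feasible, and put $z_0=A\bar x+G\varphi(B\bar x)$. Optimality and the constraint qualification are combined in one hypothesis.

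**(H)** There is a function $\alpha$, Lipschitz near $0$ in $Y$, such that $\alpha(0)=f(\bar x)$, and $f(x)\ge\alpha(y)$ for all $(x,y)$ near $(\bar x,0)$ which satisfy (6.1).

If $\bar x$ is optimal and the value function of the perturbed problem is Lipschitz near $0$, we may take that function for $\alpha$. We write $N_Z$ for the normal cone of convex analysis.

**Theorem 4.** *Suppose that* (H) *holds and that $\varphi$ has a tangent along $B\bar x$. Then there exist $\pi\in Y^*$, $\psi\in\partial f(\bar x)$ and $\zeta\in L^2_m$ such that, with $p=-G^*\pi$,*
$$\psi+B^*\zeta=A^*\pi,\qquad-\pi\in N_Z(z_0),\tag{6.2}$$
$$\zeta(s)\in\partial_L\langle p(s),\varphi(s,\cdot)\rangle(B\bar x(s))\quad\mu\text{-a.e.},\tag{6.3}$$
$$\pi\in\partial\alpha(0).\tag{6.4}$$

**Remark.** When $G=0$, this is the multiplier rule underlying Theorem 3 of [1]. The freedom to choose $\alpha$ allows us to single out the shadow price of one constraint, as we do in §8.

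## 7. Proof of Theorem 4

Fix $w\in L^2_m$. Let $\xi\in X$, and let $d$ belong to the convex cone generated by $Z-z_0$. For large $j$, the point $\bar x+\lambda_j\xi$ satisfies (6.1) with
$$y=\lambda_j\big(A\xi+G\Delta_j(B\xi)-d\big).$$
Apply (H), divide by $\lambda_j$, and pass to the limit. We obtain
$$0\le f^\circ(\bar x;\xi)+\alpha^\circ\big(0;\,d-A\xi-G\varphi_0(B\xi)\big).$$
We may replace $\varphi_0(B\xi)$ by $\varphi_0(w)$ if we add $C\|B\xi-w\|$. Here $C$ is $\kappa\|G\|$ times a Lipschitz constant of $\alpha$.

Thus, for each $(\xi,d)$, the expression
$$\langle\psi,\xi\rangle+\langle\pi,d-A\xi-G\varphi_0(w)\rangle+\langle\zeta,B\xi-w\rangle$$
has a nonnegative maximum over the weak* compact convex set
$$\mathcal C=\partial f(\bar x)\times\partial\alpha(0)\times\{\zeta:\|\zeta\|\le C\}.$$
By the minimax theorem, one triple $(\psi,\pi,\zeta)$ makes it nonnegative for all $(\xi,d)$. Varying $\xi$ and $d$ gives (6.2). Setting both equal to zero gives
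$$\langle\zeta,w\rangle\le\langle-G^*\pi,\varphi_0(w)\rangle.$$

The triples in $\mathcal C$ which satisfy (6.2) form a weak* compact convex set, independent of $w$. Its image under $(\psi,\pi,\zeta)\mapsto(\zeta,-G^*\pi)$ is weakly compact and convex, and we have just verified (5.1) for this image. Theorem 3 yields (6.3). Q.E.D.

## 8. An example in quasilinear elliptic equations

Let $\Omega\subset R^N$ be a bounded Lipschitz domain with boundary $\Gamma$, and let $\gamma$ be the trace operator. Let $a:\Omega\times R^{m\times N}\to R^{m\times N}$ be measurable in $s$ and uniformly Lipschitz in its second variable, with $a(\cdot,0)\in L^2$. We assume that, for some $c_0>0$,
$$\langle a(s,P)-a(s,Q),P-Q\rangle\ge c_0|P-Q|^2.$$
For $u\in H^{-1}(\Omega;R^m)$ and $\eta\in H^{1/2}(\Gamma;R^m)$, the problem
$$-\operatorname{div}a(s,\nabla y)=u,\qquad\gamma y=\eta\tag{8.1}$$
has a unique solution $y\in H^1(\Omega;R^m)$, which is a Lipschitz function of $(u,\eta)$.

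We minimize
$$f(y,u)=\int_\Omega g(s,y(s),u(s))\,ds$$
over $u$ in a nonempty bounded convex set $K\subset L^2(\Omega;R^m)$. The function $g$ is measurable in $s$ and locally Lipschitz in $(y,u)$. We assume that $g(\cdot,0,0)$ is integrable, and that the elements of $\partial g(s,y,u)$ have norm at most $c(1+|y|+|u|)$. Let $V(\eta)$ denote the infimum.

**Theorem 5.** *Let $(\bar y,\bar u)$ be optimal for the boundary datum $\eta_0$, and suppose that $a$ has a tangent along $\nabla\bar y$. Then there exist $p\in H^1_0(\Omega;R^m)$ and square integrable functions $\zeta,\psi_1,\psi_2$ such that*
$$\operatorname{div}\zeta=\psi_1,\qquad\zeta(s)\in\partial_L\langle\nabla p(s),a(s,\cdot)\rangle(\nabla\bar y(s))\ \text{ a.e.},\tag{8.2}$$
$$(\psi_1(s),\psi_2(s))\in\partial g(s,\bar y(s),\bar u(s))\ \text{ a.e.},\qquad p-\psi_2\in N_K(\bar u).\tag{8.3}$$
*Furthermore, $V$ is locally Lipschitz on $H^{1/2}(\Gamma;R^m)$, and the normal trace of $\zeta$ satisfies*
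$$\zeta\cdot n\in\partial V(\eta_0).\tag{8.4}$$

*Proof.* We use two facts from [1, Theorem 2 and Proposition 5.1]. The functional $f$ is Lipschitz on bounded subsets of $L^2\times L^2$. Every generalized gradient of its restriction to $X=H^1\times L^2$ is represented by a square integrable selection of $\partial g$.

Since $K$ is bounded, the first fact and the Lipschitz dependence in (8.1) show that $V$ is locally Lipschitz.

We apply Theorem 4 with $\varphi=a$ and
$$Y=H^{-1}\times H^{1/2}\times L^2,\qquad Z=\{0\}\times\{\eta_0\}\times K,$$
$$A(y,u)=(-u,\gamma y,u),\qquad B(y,u)=\nabla y,\qquad GP=(-\operatorname{div}P,0,0).$$

To verify (H), suppose that $(y,u)$ is near $(\bar y,\bar u)$ and satisfies (6.1) with a small perturbation $(r_1,r_2,r_3)$. Then $u-r_3\in K$. Let $\tilde y$ be the state corresponding to this control and to the boundary datum $\eta_0+r_2$. Its distance from $y$ in $H^1$ is at most a constant times $\|r_1\|+\|r_3\|$. Hence (H) holds with
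$$\alpha(r_1,r_2,r_3)=V(\eta_0+r_2)-C(\|r_1\|+\|r_3\|)$$
for a suitable $C$.

Let $\pi=(\pi_1,\pi_2,\pi_3)$, $\psi$ and $\zeta$ be given by Theorem 4, and put $p=-\pi_1\in H^1_0$. Then $-G^*\pi=\nabla p$, so (6.3) is the inclusion in (8.2). The first equation of (6.2) reads
$$\int_\Omega\big(\langle\psi_1,y\rangle+\langle\zeta,\nabla y\rangle\big)\,ds=\langle\pi_2,\gamma y\rangle\quad\text{for all } y\in H^1,\qquad\psi_2=p+\pi_3.$$
Taking $y\in H^1_0$ gives $\operatorname{div}\zeta=\psi_1$. Green's formula then identifies $\pi_2$ with $\zeta\cdot n$. Since $-\pi_3\in N_K(\bar u)$, we have (8.3). Finally, (6.4) and the sum rule for generalized gradients give $\pi_2\in\partial V(\eta_0)$. Q.E.D.

**8.5 Remark.** For systems, the tangent hypothesis cannot be omitted from Theorem 5, even when the cost is linear. Take $\Omega=(0,2)$, $m=3$ and $\eta_0=0$. Let $\chi$ be the characteristic function of $(1,2)$, let $h$ be the function of §2, and put
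$$a(s,P)=\Big(P_1,\ \ P_2-\tfrac14\chi(s)h(s,-P_1),\ \ P_3-\tfrac12\chi(s)|P_2|\Big).$$
This differs from the identity by a map with Lipschitz constant $\frac12$, so it is strongly monotone. Let $K$ be defined by
$$0\le u_1\le1-\chi,\qquad|u_2|\le\tfrac14,\qquad u_3=0,$$
and minimize
$$-1024\int_0^1y_3\,ds-\int_1^2y_1\,ds.$$

For any control we have $y_1=\theta(2-s)$ on $(1,2)$, for some $\theta\in[0,\frac14]$. On that interval $4y_2'-h(s,\theta)$ has Lipschitz constant 1, so Lemma 2.1 gives $\int_1^2|y_2'|\ge\theta/256$. The function $y_3'-\frac12\chi|y_2'|$ is a constant $c$, and the boundary conditions give
$$c=-\tfrac14\int_1^2|y_2'|\,ds\le-\theta/1024.$$
The cost equals $-512c-\theta/2$, which is nonnegative. Hence $\bar u=0$ is optimal.

Suppose that (8.2) and (8.3) held, even with $\partial$ in place of $\partial_L$. Condition (8.3) forces $p_2=0$ on $\Omega$ and $p_1\le0$ on $(0,1)$. Since $p_2'=0$, the first component of $\zeta$ is $p_1'$, and (8.2) gives $-p_1''=\chi$. Then $p_1>0$ throughout $\Omega$, a contradiction.
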